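# MINIMAX ERROR PROBABILITIES OF DYNAMIC MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic model selection (DMS) estimates a time-varying model by minimizing a description length. Yamanishi and Sakurai studied its error probabilities in terms of the Kullback-Leibler divergence between the models and the variance of their log-likelihood ratio. We determine what these two quantities guarantee. Suppose that, given any past, the divergence is at least $D$ and the variance is at most $V$. The data may be dependent and the log-likelihood ratio may be unbounded. We prove that one pair of memoryless Bernoulli sources is least favorable, up to a factor independent of the sample size and the threshold. The factor is $e^2/2$ on a lattice of thresholds. The worst-case Type 1 and Type 2 error probabilities at delay $h$ are therefore both of exact order $h^{-1/2}e^{-hC}$, where $C$ is the Chernoff information of that pair. This replaces the earlier constant Type 1 bound by an exponential one and corrects the earlier Type 2 bound. It also improves the exponent given by the inequalities of Hoeffding and Bentkus, without their boundedness assumption. For unknown change points, we find the exact worst-case exponent for the number of times at which DMS selects a wrong model. This exponent can be strictly smaller than $C$.

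## 1. INTRODUCTION

We consider a data source whose probabilistic model is replaced from time to time by another one. *Dynamic model selection*, introduced by Yamanishi and Maruyama [16], recovers the sequence of models by the minimum description length (MDL) principle. We ask how often it can fail when little is known about the models beyond how far apart they are.

Yamanishi and Sakurai [17, Theorem 7] studied the batch algorithm DMS1 for two models and one candidate change point. Let $\alpha$ be the code-length of a switch in nats, let $h$ be the delay, and write the total Kullback-Leibler (KL) divergence over the delay as $\alpha+h\beta$. Let $V$ bound the variance of each one-step log-likelihood ratio. Their theorem states, when the average divergence exceeds $\alpha$, that

$$\text{Type 1 error}\le e^{-\alpha},\qquad \text{Type 2 error}\le 2\exp(-h\beta^2/4V).\tag{1}$$

The first bound does not decrease with $h$. The second is derived from Bernstein's inequality, which needs more than a variance bound. We show in Section 3 that it fails for some memoryless binary sources and is loose for others.

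Later work treated estimated transition probabilities [18] and tests between parametric classes based on normalized maximum likelihood codes [15], [14]. Those results are upper bounds in terms of other quantities, such as parametric complexity and Bhattacharyya distance. For a completely specified memoryless pair, the exact exponent is classical [3]. Limiting error rates of the Viterbi path in hidden Markov models are studied in [9].

The closest results in terms of divergence and variance come from martingale inequalities. Sason [12] applied the Bennett-Hoeffding bound [1], [6] to likelihood ratio tests with bounded increments. Bentkus [2] bounded the tail of a martingale, whose increments are bounded on one side, by $e^2/2$ times an interpolated binomial tail. Forré [4] recently derived Type 2 bounds from hypotheses on the lower tail of the increments, such as a floor or a Bernstein condition together with a variance bound. It is also known that the normalization of a likelihood ratio controls one of its tails. Grünwald and Mehta [5] use this to compare KL and Rényi-type divergences up to constants. Merhav and Kafri [10] bound a tail of a single entropy production variable from its mean, its variance and a fluctuation theorem.

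Our main result, Theorem 4, gives the worst case over all sources with conditional divergence at least $D$ and conditional variance at most $V$. It determines both the exponent and the polynomial factor, for both types of error, with no further tail assumption. Even for memoryless sources with a common support and a known bound on the increments, its exponent is strictly larger than the one obtained from [2], [6], [12] with the same mean and variance, unless the likelihood ratio is two-valued (Proposition 6).

Our second result, Theorem 8, removes the restriction to one given change point. It determines the worst-case exponent for the number of wrong decisions when DMS1 searches over all model sequences.

Several ideas are borrowed. Touching majorants are the standard tool for moment problems [7]. The passage from a moment comparison to a log-concave tail bound is due to Pinelis [11] and Bentkus [2]. Summation over runs of errors follows Viterbi [13]. The main new ingredient is Lemma 5, a comparison inequality for a test function that is exponential on one half-line and quadratic on the other.

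## 2. BATCH DYNAMIC MODEL SELECTION

Logarithms are natural, and distributions are given by densities with respect to a fixed measure. Each model $k\in\{1,\dots,K\}$, $K\ge2$, specifies conditional densities $P(x_t|x^{t-1}:k)$. These may depend on $t$ and on the past in any way. A model sequence $\mathbf k=(k_1,\dots,k_n)$ defines the switching distribution

$$P(x^n|\mathbf k)=\prod_{t=1}^n P(x_t|x^{t-1}:k_t).$$

Let $m(\mathbf k)$ be the number of $t$ with $k_t\ne k_{t+1}$. The algorithm DMS1 outputs a minimizer $\hat{\mathbf k}$ of

$$-\log P(x^n|\mathbf k)+g(m(\mathbf k)).\tag{2}$$

We consider two code-lengths $g$.

1) *Known transitions.* Every switch has the same cost $\alpha>0$, so $g(m)=\alpha m$. For two models that persist with probability $\omega$, we have $\alpha=\log(\omega/(1-\omega))$.

2) *Estimated transitions.* Here $K=2$, and the switches are encoded with the Krichevsky-Trofimov estimator [8]:

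$$e^{-g(m)}=\int_0^1\frac{\lambda^m(1-\lambda)^{n-1-m}}{\pi\sqrt{\lambda(1-\lambda)}}\,d\lambda,\qquad g(m+1)-g(m)=\log\frac{n-m-3/2}{m+1/2}.\tag{3}$$

Fix $D>0$ and $V>0$.

**Definition 1 (Separated pair)** *An ordered pair of distributions $(P,Q)$ is* separated *if $Z=\log(P(X)/Q(X))$, with $X\sim P$, is square integrable and satisfies $EZ\ge D$ and $\mathrm{Var}\,Z\le V$.*

Every such $Z$ satisfies

$$Ee^{-Z}=Q\{x:P(x)>0\}\le1.\tag{4}$$

Conversely, every finitely-valued $Z$ satisfying (4) is a log-likelihood ratio. Indeed, let $P$ be its law, put $Q(z)=e^{-z}P(z)$, and place the remaining mass of $Q$ on an extra symbol.

For $0<u<1$, let $Z_{[u]}$ take the values

$$z_-(u)=D-\sqrt{V(1-u)/u},\qquad z_+(u)=D+\sqrt{Vu/(1-u)}$$

with probabilities $u$ and $1-u$. It has mean $D$ and variance $V$. Part (a) below is Bennett's lemma [1].

**Lemma 2 (Extremal Bernoulli pair)**

*(a) Let $s>0$. If $Z\ge z_-(u)$ has mean $D$ and variance $V$, then $Ee^{-sZ}\le Ee^{-sZ_{[u]}}$, with equality only if $Z\in\{z_-(u),z_+(u)\}$ almost surely. In particular, $Ee^{-sZ_{[u]}}$ is strictly decreasing in $u$.*

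*(b) There is a unique $p\in(0,1)$ with $Ee^{-Z_{[p]}}=1$. With $q=pe^{-z_-(p)}$, the variable $Z_{[p]}$ is the log-likelihood ratio of the pair $(\mathrm{Bernoulli}(p),\mathrm{Bernoulli}(q))$.*

*Proof.* Let $T$ be the quadratic that agrees with $e^{-sz}$ at $z_-(u)$ and is tangent to it at $z_+(u)$. By the interpolation remainder formula, for some $\xi=\xi(z)$,

$$e^{-sz}-T(z)=-\tfrac16s^3e^{-s\xi}(z-z_-(u))(z-z_+(u))^2 .$$

Hence $Ee^{-sZ}\le ET(Z)=ET(Z_{[u]})=Ee^{-sZ_{[u]}}$, with the stated equality case. Monotonicity follows because $z_-$ and $z_+$ are strictly increasing.

The continuous function $Ee^{-Z_{[u]}}$ tends to $\infty$ as $u\to0$ and to $e^{-D}<1$ as $u\to1$. This gives $p$, and the equation for $p$ reads $1-q=(1-p)e^{-z_+(p)}$. □

From now on we write $Z^*=Z_{[p]}$, $z_\pm=z_\pm(p)$ and $\Delta=z_+-z_-$. Note that $z_-<0<z_+$. Define

$$C_s=-\log Ee^{-sZ^*}=-\log\big(p^{1-s}q^s+(1-p)^{1-s}(1-q)^s\big),\qquad C=\max_s C_s.\tag{5}$$

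The function $C_s$ is strictly concave and vanishes at $0$ and $1$. Its maximum is thus attained at a unique $s_0\in(0,1)$. All of these quantities depend only on $D$ and $V$.

## 3. PROBABILISTIC ANALYSIS FOR A GIVEN CHANGE POINT

We use the testing problem of [17]. There are two models $M_1,M_2$, a candidate change point $t^*$, and a delay $h=n-t^*$. Under $H_0$ the model is $M_1$ throughout. Under $H_1$ it becomes $M_2$ after time $t^*$. We condition on $x^{t^*}$ and put

$$Z_j=\log\frac{P(X_{t^*+j}|X^{t^*+j-1}:M_2)}{P(X_{t^*+j}|X^{t^*+j-1}:M_1)},\qquad S_h=\sum_{j=1}^hZ_j .$$

With known transitions, DMS1 accepts $H_0$ exactly when $S_h<\alpha$. We allow any real threshold $\alpha$.

**Definition 3 (Error probabilities and source class)** *The Type 1 and Type 2 error probabilities are*

$$\varepsilon_1=\mathrm{Prob}_{H_0}[S_h\ge\alpha],\qquad \varepsilon_2=\mathrm{Prob}_{H_1}[S_h<\alpha].$$

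*The class $\mathcal F_h$ consists of all pairs of models, on any domain, for which $\big(P(\cdot|x^{t-1}:M_2),P(\cdot|x^{t-1}:M_1)\big)$ is separated for every $t^*<t\le n$ and every past.*

No moment condition is imposed under $H_0$. The memoryless pair $M_2=\mathrm{Bernoulli}(p)$, $M_1=\mathrm{Bernoulli}(q)$ belongs to $\mathcal F_h$. For this pair, $\varepsilon_2+e^\alpha\varepsilon_1$ equals

$$R_h^*(\alpha)=\sum_{i=0}^h\binom hi\min\{p^i(1-p)^{h-i},\;e^\alpha q^i(1-q)^{h-i}\}.$$

Let $R_h^\circ$ agree with $R_h^*$ on the lattice $L_h=hz_++\Delta\mathbb Z$, with $\log R_h^\circ$ linear between neighboring lattice points.

**Theorem 4 (Minimax error probabilities for DMS1)**

*(i) For every $h\ge1$, every pair in $\mathcal F_h$, every real $\alpha$ and every $s\in[0,1]$,*

$$\varepsilon_2+e^\alpha\varepsilon_1\le\min\Big\{\frac{e^2}2R_h^\circ(\alpha),\;e^{s\alpha-hC_s}\Big\}.\tag{6}$$

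*(ii) For every $h\ge1$ and $\alpha\in L_h$,*

$$R_h^*(\alpha)\le\sup_{\mathcal F_h}(\varepsilon_2+e^\alpha\varepsilon_1)\le\frac{e^2}2R_h^*(\alpha).$$

*For all other $\alpha$, the same holds with an extra factor $e^{\Delta^2/32}$ on the right.*

*(iii) For fixed $D,V,\alpha$, as $h\to\infty$,*

$$\sup_{\mathcal F_h}\varepsilon_1=\Theta(h^{-1/2}e^{-hC}),\qquad \sup_{\mathcal F_h}\varepsilon_2=\Theta(h^{-1/2}e^{-hC}).$$

*(iv) The exponent satisfies $\frac12\log\big(1+\frac{D^2}{V+2D}\big)\le C_{1/2}\le C\le D$.*

For the proof we use the functions

$$\psi(y)=\min\{1,e^y\},\qquad \varphi(y)=\begin{cases}e^y,&y\le0,\\ 1+y+y^2/2,&y>0.\end{cases}$$

The function $\varphi$ is twice continuously differentiable, with $\varphi''=\psi\le\varphi'$. Direct integration gives, for $0<s<1$,

$$\varphi(y)=\int_0^\infty v\,\psi(y-v)\,dv,\qquad e^{sy}=s^3(1-s)\int_{-\infty}^\infty\varphi(t+y)e^{-st}\,dt.\tag{7}$$

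**Lemma 5 (Comparison inequality)** *Let $Z$ be square integrable, with $EZ\ge D$, $\mathrm{Var}\,Z\le V$ and $Ee^{-Z}\le1$. Then*

$$E\varphi(t-Z)\le E\varphi(t-Z^*)\quad(t\in\mathbb R),\tag{8}$$

$$Ee^{-sZ}\le e^{-C_s}\quad(0\le s\le1).\tag{9}$$

*Proof.* We first reduce (8) to the case $EZ=D$. For $\lambda\in[0,1]$ put

$$Z^{(\lambda)}=-\log\big(\lambda+(1-\lambda)e^{-Z}\big).$$

This is a 1-Lipschitz function of $Z$ that vanishes at $Z=0$. Hence $|Z^{(\lambda)}|\le|Z|$ and $\mathrm{Var}\,Z^{(\lambda)}\le V$. Also $Ee^{-Z^{(\lambda)}}\le1$. By dominated convergence, $EZ^{(\lambda)}$ moves continuously from $EZ$ to $0$, so it equals $D$ for some $\lambda$.

The function $\Phi(r)=\varphi(t+\log r)$ is increasing, and it is concave because $\varphi''\le\varphi'$. Thus $E\Phi(e^{-Z})\le\Phi(1)$, and

$$E\varphi(t-Z^{(\lambda)})\ge\lambda\Phi(1)+(1-\lambda)E\Phi(e^{-Z})\ge E\varphi(t-Z).$$

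We may therefore assume $EZ=D$.

Next we construct a majorant of $f(y)=\varphi(t+y)$. Put $y_1=-z_+$ and $y_2=-z_-$. We seek

$$\bar f(y)=c_0+c_1y+c_2y^2+c_3e^y$$

such that $w=\bar f-f$ and $w'$ vanish at both $y_1$ and $y_2$. Choose $c_2,c_3$ so that

$$\int_{y_1}^{y_2}w''(y)\,dy=\int_{y_1}^{y_2}y\,w''(y)\,dy=0.$$

This linear system is nonsingular, because $y$ and $e^y$ have positive covariance under the uniform law on $[y_1,y_2]$. Then choose $c_0,c_1$ so that $w(y_1)=w'(y_1)=0$. The two integral conditions give $w(y_2)=w'(y_2)=0$.

By Rolle's theorem, $w''$ has two zeros $\zeta_1<\zeta_2$ in $(y_1,y_2)$. In terms of $r=e^y$,

$$w''(y)=2c_2+c_3r-\min\{1,e^tr\}.$$

So the line $2c_2+c_3r$ is a secant of the concave nondecreasing function $\min\{1,e^tr\}$ on $[0,\infty)$. Its slope $c_3$ is nonnegative. It lies weakly below that function between the two intersection points and weakly above it outside them. Taking $r=0$ gives $c_2\ge0$.

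It also follows that $w$ is convex on $(-\infty,\zeta_1]$ and on $[\zeta_2,\infty)$, and concave on $[\zeta_1,\zeta_2]$. On each outer interval $w$ has a double zero, so $w\ge0$ there. Concavity then gives $w\ge0$ on the middle interval. Hence

$$Ef(-Z)\le E\bar f(-Z)\le E\bar f(-Z^*)=Ef(-Z^*).$$

The middle step uses $c_2,c_3\ge0$, $EZ=EZ^*$, $EZ^2\le E(Z^*)^2$ and $Ee^{-Z}\le1=Ee^{-Z^*}$. This proves (8).

For $0<s<1$, integrating (8) as in the second identity of (7) gives (9). The cases $s=0,1$ are immediate. □

*Proof of Theorem 4.* Expectations are taken under $H_1$. Let $S_h^*$ be a sum of $h$ independent copies of $Z^*$, independent of the data. A change of measure gives $\varepsilon_1=E[e^{-S_h};S_h\ge\alpha]$. Therefore

$$\varepsilon_2+e^\alpha\varepsilon_1=R(\alpha),\qquad\text{where } R(x)=E\psi(x-S_h).$$

Likewise $R_h^*(x)=E\psi(x-S_h^*)$. Both functions are nondecreasing and at most $1$.

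*The interpolation.* We have

$$R_h^*(hz_+-j\Delta)=\sum_i\binom hi p^i(1-p)^{h-i}\psi((i-j)\Delta).$$

This is a convolution of two log-concave sequences, so it is log-concave in $j$ (see [2, Lemma 4.1]). Hence $\log R_h^\circ$ is concave. Between neighboring lattice points, $R_h^*(x)=A+Be^x$ with $A,B\ge0$, so $0\le(\log R_h^*)''\le1/4$ there. Comparison with the chord gives

$$R_h^*\le R_h^\circ\le e^{\Delta^2/32}R_h^*.\tag{10}$$

*Parts (i) and (ii).* Replace $Z_h,Z_{h-1},\dots,Z_1$, in this order, by the independent copies of $Z^*$. When replacing $Z_j$, condition on the data before time $t^*+j$ and on the copies already inserted, and apply (8). We obtain $E\varphi(t-S_h)\le E\varphi(t-S_h^*)$. By (7), this says

$$\int_0^\infty vR(t-v)\,dv\le\int_0^\infty vR_h^*(t-v)\,dv\qquad(t\in\mathbb R).\tag{11}$$

Since $\log R_h^\circ$ is concave and nondecreasing, there is $\lambda\ge0$ such that $R_h^*(x)\le R_h^\circ(\alpha)e^{\lambda(x-\alpha)}$ for all $x$. If $\lambda=0$, letting $x\to\infty$ gives $R_h^\circ(\alpha)\ge1\ge R(\alpha)$. If $\lambda>0$, take $t=\alpha+2/\lambda$ in (11) and restrict the left integral to $v\le2/\lambda$. Then

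$$\frac2{\lambda^2}R(\alpha)\le e^2R_h^\circ(\alpha)\int_0^\infty ve^{-\lambda v}\,dv=\frac{e^2}{\lambda^2}R_h^\circ(\alpha).$$

This is the first bound in (6). The second follows from $\psi(y)\le e^{sy}$ and $h$ conditional applications of (9). Part (ii) follows from (6), (10) and the membership of the Bernoulli pair in $\mathcal F_h$.

*Part (iii).* Let $\tilde P$ be the law obtained by tilting each copy of $Z^*$ with the density $e^{C-s_0Z^*}$. Since $s_0$ maximizes $C_s$, the copies have mean zero under $\tilde P$. Moreover,

$$\mathrm{Prob}[S_h^*=x]=e^{-hC+s_0x}\tilde P[S_h^*=x].\tag{12}$$

By the de Moivre-Laplace local limit theorem, $\tilde P[S_h^*=x]=O(h^{-1/2})$ uniformly in $x$. It is $\Theta(h^{-1/2})$ for $x\in L_h$ in any fixed bounded interval. The terms of $\sum_{x\in L_h}e^{s_0x}\psi(\alpha-x)$ decay geometrically in both directions, so this sum is bounded uniformly in $h$. Thus $R_h^*(\alpha)=O(h^{-1/2}e^{-hC})$, and (ii) gives both upper bounds.

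For the lower bounds, let $x_1<\alpha\le x_2$ be neighboring points of $L_h$. The Bernoulli pair has $\varepsilon_2\ge\mathrm{Prob}[S_h^*=x_1]$ and $\varepsilon_1\ge e^{-x_2}\mathrm{Prob}[S_h^*=x_2]$. Now apply (12).

*Part (iv).* Jensen's inequality gives $C_s\le sD$, so $C\le D$. Put $Y=e^{-Z^*/2}$ and $b=C_{1/2}$. Then $EY=e^{-b}$ and $\mathrm{Var}\,Y=1-e^{-2b}$. By the Jensen and Cauchy-Schwarz inequalities,

$$e^{-b}(D-2b)\le D\,EY+2E[Y\log Y]=\mathrm{Cov}(Y,-Z^*)\le\sqrt{V(1-e^{-2b})}.$$

With $x=e^{2b}-1\ge2b$, this yields $D-x\le\sqrt{Vx}$. So either $x\ge D$ or $(D-x)^2\le Vx$. In both cases $x\ge D^2/(V+2D)$. □

The case $s=0$ of (6) contains the Type 1 bound in (1). Part (iii) shows that this error in fact decays as fast as the Type 2 error. The likelihood ratio test minimizes $\varepsilon_2+e^\alpha\varepsilon_1$, so no other test can beat the lower bound in (ii).

To compare with the Type 2 bound in (1), take the memoryless pair with $p=(1-\delta)/2$ and $q=(1+\delta)/2$. Then $D^2/V=\delta^2/(1-\delta^2)$, and the true exponent is $C=\frac12\log(1+D^2/V)$. The exponent asserted in (1) is $D^2/4V$. For $\delta=0.2$ these are about $0.0204$ and $0.0104$, so (1) loses almost half of the exponent. For $\delta=0.9$ they are about $0.830$ and $1.066$. In that case (1) is false for large $h$, although its hypotheses hold with, say, $\alpha=\log2$.

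We next compare with the inequalities for bounded increments. Suppose it is also known that $Z\ge D-B$ for some $B>0$. The inequalities of [6], [12], [2] compare $Z$ with $Z_{[u]}$ for $u=V/(V+B^2)$, for which $z_-(u)=D-B$. At a fixed threshold they give the Type 2 exponent

$$C^{(B)}=\sup_{s>0}\big(-\log Ee^{-sZ_{[u]}}\big).$$

**Proposition 6 (Comparison with bounds for bounded increments)** *Let $P,Q$ have a common support. Let their log-likelihood ratio $Z$ have mean $D$ and variance $V$ under $P$, with $Z\ge D-B$. Then $C^{(B)}\le C$, and the inequality is strict unless $Z$ is two-valued with lower value $D-B$. Moreover, $C^{(B)}\le(D/B)\log(1+B^2/V)$, which tends to $0$ as $B\to\infty$.*

*Proof.* Lemma 2 gives $1=Ee^{-Z}\le Ee^{-Z_{[u]}}$. Hence $u\le p$, and $u=p$ only in the stated two-valued case, where $C^{(B)}=C$. In particular $D-B\le z_-<0$, so the supremum defining $C^{(B)}$ is attained at some $s>0$. If $u<p$, strict monotonicity in $u$ gives $C^{(B)}<C_s\le C$.

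Finally, $-\log Ee^{-sZ_{[u]}}$ is at most $sD$, and it is at most $\log(1/u)-s(B-D)$. Average these two bounds with weights $1-D/B$ and $D/B$. □

Theorem 4 bounds the divergence at each step, whereas [17] uses only its total. The two conditions coincide for independent and identically distributed data. In general the total is not sufficient.

**Proposition 7 (Total divergence gives no exponential bound)** *Let $\alpha,\beta>0$. Assume only that $ES_h=\alpha+h\beta$ and that each $Z_j$ has unconditional variance at most $V$ under $H_1$. Then the supremum of $\varepsilon_2$ equals $V/(V+\beta^2)$ for every $h$. Even for independent data, $\varepsilon_2$ can be as large as $V/(V+(\alpha+h\beta)^2)$.*

*Proof.* Since $\mathrm{Var}\,S_h\le h^2V$, Cantelli's inequality gives $\varepsilon_2\le V/(V+\beta^2)$. For the converse, let $Z_1$ be two-valued with mean $\alpha/h+\beta$, variance $V$ and lower value $z\in(0,\alpha/h)$. Let $Z_j=Z_1$ for all $j$. These variables are positive, so (4) holds conditionally and they are realized by a pair of models. Then $\varepsilon_2=V/(V+(\alpha/h+\beta-z)^2)$, and we let $z\uparrow\alpha/h$.

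For independent data, let $Z_1$ be two-valued with mean $\alpha+h\beta$, variance $V$ and lower value $0$. Let $Z_2=\dots=Z_h=0$. □

Lemma 5 shows what should be added up instead. Let $D_j\ge0$ be the conditional divergence at step $j$, and let $V_j>0$ bound the conditional variance. Both may depend on the past. Write $C_s(D_j,V_j)$ for (5) at these values, with $C_s(0,V_j)=0$. By (9), the process $\exp\big(-sS_h+\sum_{j\le h}C_s(D_j,V_j)\big)$ is a supermartingale under $H_1$. Hence, with no uniform separation, for all real $A$ and $s\in[0,1]$,

$$\mathrm{Prob}_{H_1}\Big[S_h<\alpha\ \text{ and }\ \sum_{j\le h}C_s(D_j,V_j)\ge A\Big]\le e^{s\alpha-A}.$$

## 4. PROBABILISTIC ANALYSIS FOR UNKNOWN CHANGE POINTS

We now let DMS1 minimize (2) over all model sequences, with any rule for ties. The data follow $P(\cdot|\mathbf k^*)$, where $\mathbf k^*$ is an arbitrary sequence with $m^*$ switches. The algorithm knows neither their number nor their locations, and no minimum spacing is assumed.

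Let $d(\mathbf k)$ be the number of $t$ with $k_t\ne k_t^*$, and let $N=d(\hat{\mathbf k})$. Let $\mathcal G_n$ be the class of families of $K$ models for which

$$\big(P(\cdot|x^{t-1}:k_t^*),\,P(\cdot|x^{t-1}:k)\big)$$

is separated for every $t$, every past and every $k\ne k_t^*$. Put

$$e_n(h)=\sup_{\mathcal G_n}\mathrm{Prob}[N\ge h],\qquad F(\sigma)=\max_{\sigma\le s\le1}C_s\quad(0\le\sigma\le1).$$

**Theorem 8 (Minimax exponent for the number of wrong decisions)** *Fix $K,D,V$. Let $n\to\infty$ and $h=h_n=o(n)$. The sequence $\mathbf k^*$ may depend on $n$.*

*(i) For known transitions, suppose that $\alpha=\alpha_n\to\infty$, $(m^*+1)\alpha=o(h)$ and $\log(n/h)/(2\alpha)\to\sigma\in[0,1]$. Then*

$$-\frac1h\log e_n(h)\to F(\sigma).$$

*(ii) For estimated transitions with $K=2$, suppose that $(m^*+1)\log n=o(h)$. Then*

$$-\frac1h\log e_n(h)\to F(1/2).$$

*Proof.* We first bound $e_n(h)$ from above in each case. We then prove a common lower bound.

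*Summation over model sequences.* Let $0<s<1$. If $\hat{\mathbf k}=\mathbf k$, then $P(X^n|\mathbf k)/P(X^n|\mathbf k^*)\ge e^{g(m(\mathbf k))-g(m^*)}$. Apply Markov's inequality to the $s$-th power of this ratio, and use (9) at each time of disagreement. This gives

$$\mathrm{Prob}[\hat{\mathbf k}=\mathbf k]\le\exp\{sg(m^*)-sg(m(\mathbf k))-C_s\,d(\mathbf k)\}.\tag{13}$$

Let $a,\theta>0$ be such that $\gamma=e^{\theta-C_s}(1+Ke^{-sa})<1$. We claim that

$$\sum_{\mathbf k}e^{-sa\,m(\mathbf k)+(\theta-C_s)d(\mathbf k)}\le\exp\Big\{sa(m^*+2)+nKe^{-2sa}\frac\gamma{1-\gamma}\Big\}.\tag{14}$$

Split the times with $k_t\neq k_t^*$ into $r$ maximal runs, and let $J$ be the number of switches of $\mathbf k$ inside the runs. Each of the $2r$ run boundaries is an end of the time axis, a switch of $\mathbf k^*$, or a switch of $\mathbf k$. The boundaries are distinct, so

$$m(\mathbf k)\ge2r+J-m^*-2.$$

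Give each inner switch the weight $e^{-sa}$. The labelings of a run of length $\ell$ then have total weight at most $K(1+Ke^{-sa})^{\ell-1}$. Including the factor $e^{-2sa+(\theta-C_s)\ell}$ and summing over $\ell$, a run with a given starting time contributes at most $Ke^{-2sa}\gamma/(1-\gamma)$. There are at most $n^r/r!$ sets of starting times. Summing over $r\ge0$ proves (14).

*Upper bound for known transitions.* Combining (13) and (14) with $a=\alpha$ gives, whenever $\gamma<1$, the finite-sample bound

$$e_n(h)\le\exp\Big\{-\theta h+2s\alpha(m^*+1)+nKe^{-2s\alpha}\frac\gamma{1-\gamma}\Big\}.\tag{15}$$

Fix $\sigma<s<1$ and $0<\theta<C_s$. Then $\gamma$ is eventually bounded away from $1$, and $(n/h)e^{-2s\alpha}=e^{2\alpha(\sigma-s+o(1))}\to0$. So $e_n(h)\le e^{-\theta h+o(h)}$. Optimizing over $s$ and $\theta$ gives $\liminf(-h^{-1}\log e_n(h))\ge F(\sigma)$. For $\sigma=1$ this inequality is trivial.

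*Upper bound for estimated transitions.* Fix $1/2<s<1$ and $0<\eta<\theta<C_s$. Let $0<\epsilon<1/6$, and first consider $h\le d\le\epsilon n$. For large $n$, every $\mathbf k$ with $d(\mathbf k)=d$ has $m(\mathbf k)\le m^*+2d\le3d-1$. With $a=\log(n/(6d))$, formula (3) gives

$$g(m(\mathbf k))-g(0)\ge a\,m(\mathbf k),\qquad g(m^*)-g(0)\le m^*\log(2n).$$

We have $e^{-a}\le6\epsilon$ and $ne^{-2sa}\le6d(6\epsilon)^{2s-1}$. For a sufficiently small fixed $\epsilon$, (13) and (14) therefore give

$$\mathrm{Prob}[N=d]\le(2n)^{2m^*+2}e^{-(\theta-\eta)d}.$$

Summing over $d$, we get $\mathrm{Prob}[h\le N\le\epsilon n]\le e^{-(\theta-\eta)h+o(h)}$.

Next we show that $\mathrm{Prob}[N>\epsilon n]$ is exponentially small in $n$, uniformly over $\mathcal G_n$. Note that $g\ge0$ and $g(m^*)=O((m^*+1)\log n)=o(n)$. Choose $0<\delta<1/2$ with binary entropy $H(\delta)<\epsilon C_{1/2}$, and put $\hat\lambda=m(\hat{\mathbf k})/(n-1)$. At most $4e^{nH(\delta)}$ sequences have a switch frequency outside $[\delta,1-\delta]$. By (13) with $s=1/2$, the event $\{N>\epsilon n,\ \hat\lambda\notin[\delta,1-\delta]\}$ has exponentially small probability.

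Now fix a possible value $\lambda\in[\delta,1-\delta]$ of $\hat\lambda$. Let $P_\lambda$ be the mixture of the $P(\cdot|\mathbf k)$ under the Markov prior with uniform initial state and switching probability $\lambda$. For $m=\lambda(n-1)$, (3) gives $e^{-g(m)}\le\lambda^m(1-\lambda)^{n-1-m}$. Hence $\hat\lambda=\lambda$ implies

$$P_\lambda(X^n)\ge\tfrac12e^{-g(m(\hat{\mathbf k}))}P(X^n|\hat{\mathbf k})\ge\tfrac12e^{-g(m^*)}P(X^n|\mathbf k^*).\tag{16}$$

Each predictive distribution of $P_\lambda$ mixes the two models with weights in $[\delta,1-\delta]$. Recall that the total variation distance $\tau$ of two distributions satisfies $1-\tau\le\int\sqrt{PQ}\le\sqrt{1-\tau^2}$. By (9), the conditional distributions of the two models are at distance at least $1-e^{-C_{1/2}}$. The Hellinger affinity between the predictive distribution of $P_\lambda$ and the true one is thus at most

$$\kappa=\sqrt{1-\delta^2(1-e^{-C_{1/2}})^2}<1.$$

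So $E\sqrt{P_\lambda(X^n)/P(X^n|\mathbf k^*)}\le\kappa^n$, and (16) gives $\mathrm{Prob}[\hat\lambda=\lambda]\le\sqrt2\,e^{g(m^*)/2}\kappa^n$. There are at most $n$ values of $\lambda$, so $\mathrm{Prob}[N>\epsilon n]$ is exponentially small. Since $h=o(n)$, this term is negligible. Optimizing over $s,\theta,\eta$ gives $\liminf(-h^{-1}\log e_n(h))\ge F(1/2)$.

*Lower bound: preparation.* In case (i) put $a=\alpha$. In case (ii) put $a=\log(n/h)$ and $\sigma=1/2$. In both cases $a\to\infty$, $(m^*+1)a=o(h)$ and $\log(n/h)=(2\sigma+o(1))a$. For large $n$ and any fixed $c>0$, we also have

$$g(j+1)-g(j)\ge a/2\qquad(0\le j\le4h),\tag{17}$$

$$g(j+i)-g(j)\le(1+o(1))\,ia\qquad(i\ge ch/a,\ \ i+j\le4h).\tag{18}$$

These are clear in case (i). In case (ii), (17) follows from (3). So does (18), because $g$ is concave and

$$g(i)-g(0)\le\log\frac{(2n)^i}{i!}\le i\log\frac{2en}i\le i\Big(a+\log\frac{2ea}c\Big).$$

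Take the family in which, at each time $t$, model $k_t^*$ gives $\mathrm{Bernoulli}(p)$ and all other models give $\mathrm{Bernoulli}(q)$. It belongs to $\mathcal G_n$. Replacing the true model by a wrong one at time $t$ shortens the data code-length by $W_t$, where the $W_t$ are independent copies of $-Z^*$.

Fix $s\in(s_0,1]$ and $0<\eta<1/10$, and put

$$\mu=-\frac{dC_s}{ds}>0,\qquad \ell=\Big\lceil\frac{2(1+\eta)a}\mu\Big\rceil,\qquad r=\Big\lceil\frac{(1+3\eta)h}\ell\Big\rceil .$$

Both $\ell$ and $r$ tend to infinity. Cut the time axis into blocks of length $\ell$, and keep those on which $\mathbf k^*$ is constant. Call a block *misleading* if, for every $i\le\ell$, the sum of its first $i$ values $W_t$ is within $\ell^{2/3}$ of $i\mu$.

When each $W_t$ is tilted with the density $e^{sW_t+C_s}$, it has mean $\mu$. By Kolmogorov's maximal inequality, a block is then misleading with probability $1-o(1)$. Undoing the tilt, its true probability $\xi$ of being misleading satisfies

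$$\xi\ge\exp\{-\ell(s\mu+C_s+o(1))\}.\tag{19}$$

*Lower bound: misleading blocks force errors.* We claim that, for large $n$, any $r$ misleading blocks force $N\ge h$. Suppose that $N<h$. Then $m(\hat{\mathbf k})\le3h$. All modifications below have at most $3h+2r\le4h$ switches, and $g$ is increasing in this range by (17).

Suppose that $i\ge\eta r$ of the $r$ blocks contain no error. Relabel each of them with one wrong model. This adds at most $2i$ switches, at a cost of at most $(1+o(1))2ia$ by (18). It shortens the data code-length by at least $i(\ell\mu-\ell^{2/3})\ge(1+\eta-o(1))2ia$. This contradicts optimality. So at least $(1-\eta)r$ of the blocks contain an error.

In such a block, let $U$ be a maximal interval of correct decisions. Relabel $U$ with the model chosen at an adjacent erroneous time of the block. The data code-length decreases by at least $\mu|U|-2\ell^{2/3}$, and the number of switches does not increase. Optimality therefore gives $|U|\le2\ell^{2/3}/\mu$.

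If $U$ contains neither end of the block, the number of switches strictly decreases. By (17) this saves at least $a/2>2\ell^{2/3}$, which contradicts optimality. So the block has at most two such intervals, and it contains at least $\ell-4\ell^{2/3}/\mu$ errors. Altogether,

$$N\ge(1-\eta)(1+3\eta)(1-o(1))h>h.$$

This contradiction proves the claim.

*Lower bound: probability.* We kept at least $\lfloor n/\ell\rfloor-m^*=(1-o(1))n/\ell$ blocks. For large $n$ they can be divided into $r$ groups of at least $n/(2h)$ blocks each. Independently, each group contains a misleading block with probability at least $\frac12\min\{1,n\xi/(2h)\}$. Hence

$$e_n(h)\ge\Big(\tfrac12\min\{1,n\xi/(2h)\}\Big)^r.$$

We have $r\ell/h\to1+3\eta$ and $\ell^{-1}\log(n/h)\to\sigma\mu/(1+\eta)$. Using (19) and then letting $\eta\to0$, we obtain

$$\limsup\Big(-\frac1h\log e_n(h)\Big)\le\max\{0,\;C_s+(s-\sigma)\mu\}.$$

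If $\sigma>s_0$, take $s=\sigma$. The right side is then $C_\sigma=F(\sigma)$. If $\sigma\le s_0$, let $s\downarrow s_0$. Then $\mu\to0$, and the right side tends to $C=F(\sigma)$. □

Theorem 8 exhibits a threshold. When $\sigma\le s_0$, switches are expensive enough that the search over all sequences retains the exponent $C$ of Theorem 4. When $\sigma>s_0$, many short false segments scattered over the sample lower the exponent to $C_\sigma$.

The Krichevsky-Trofimov code corresponds to $\sigma=1/2$. Its worst-case exponent is the Chernoff information of the extremal pair if $s_0\ge1/2$. Otherwise it is the strictly smaller Bhattacharyya distance $C_{1/2}$. The second case occurs, for example, at $(p,q)=(0.5,0.9)$, where $C_s$ is decreasing at $s=1/2$.

## 5. CONCLUSION

We have determined the error guarantees of DMS that follow from a lower bound on the conditional KL divergence and an upper bound on the conditional variance. For a given change point, a memoryless Bernoulli pair is least favorable up to a factor independent of the delay and the threshold. Both worst-case error probabilities have order $h^{-1/2}e^{-hC}$. For unknown change points, the worst-case exponent of the number of wrong decisions is $\max_{\sigma\le s\le1}C_s$, with $\sigma=1/2$ for estimated transitions.

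As in the probabilistic analysis of [17], the data are assumed to follow the conditional distributions used for coding. The composite hypotheses of [15], [14] are therefore not covered. We have treated estimated transitions only for two models, and we do not claim that the constant $e^2/2$ is the smallest possible.
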